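# Safety Recovery under Hidden Modes: Optimal Exponents for the Barrier Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of safety for a plant that switches arbitrarily among $m$ unknown modes without revealing the active one. Its $d$ inputs range over a compact convex set. In each mode, the slack of the barrier certificate is linear in known, bounded, control-affine features up to an error $\sigma$. Some unknown input satisfies the certificate in all modes with margin $\rho$. We prove that a condition $\rho\ge Cm^ad^b\sigma$ allows a deterministic controller to guarantee polynomially many violations if and only if $a\ge2$ and $b\ge1$. The positive result holds for kernel models and needs no dwell time or excitation, although the controller is not computationally efficient. The negative result holds for plants with a scalar state and for controllers with unlimited computation. If the mode is revealed after each step, a margin of order $\sqrt d\,\sigma$ suffices for every $m$. If the slack does not depend on the state, a minimum dwell time $\tau$ lowers the optimal exponent of $m$ to $\Theta(1/\tau)$.

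## I. Introduction

A barrier certificate enforced through a learned model can fail when the dynamics changes. One then wants the failures to stop and the state to return to the safe set. Ohnishi, Wang, Notomista and Egerstedt [1, Theorem IV.1] obtain a guarantee of this kind after a single change, using a learner whose estimate never moves away from the correct parameters. Their certificate carries a margin that absorbs the part of the dynamics that is not affine in the input. For plants with several modes, they suggest separate learners, as in [2], and leave the analysis open.

This paper determines how far recovery extends in that direction. We make the usual assumption for arbitrary switching, namely that one input is safe in all modes. We make it only for the true plant, whereas [1] assumes that the certificate is feasible for every estimate produced by the learner.

The number of violations is governed by the ratio of the margin $\rho$ to the error $\sigma$. Under Assumption II.1 below, we obtain three results.

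1. If $\rho\ge320\,m^2d\,\sigma$, a deterministic controller violates the certificate only polynomially many times over an infinite horizon (Theorem IV.1). Here "polynomially" refers to $m$, $d$ and $D/\rho$, where $D$ bounds the parameter norms.
2. Neither exponent can be lowered, even if the other is raised arbitrarily (Theorem IV.2 and Corollary IV.1). In particular, with $O(d\sqrt{A\ln 4A})$ modes, where $A=\rho/\sigma\ge1$, every deterministic controller can be kept unsafe for $2^d-1$ consecutive steps.
3. The quadratic cost needs the modes to be both hidden and rapidly changing. The dependence on $m$ disappears from the margin when modes are revealed afterwards (Theorem IV.3). For state-independent slack, it also disappears under a dwell time of order $\log m$ (Theorem IV.4).

The exponent two comes from pairs of modes. Two families of $m$ lines can cross at about $m^2$ points. Two plants with opposite safe inputs can therefore produce the same response, up to an error of about $\rho/m^2$, on almost the whole segment between those inputs. With several inputs, this hides which input is wrong.

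## II. Preliminaries

We write $[m]=\{1,\dots,m\}$. Throughout, $\mathcal U\subset\mathbb R^d$ is compact and convex with nonempty interior, and $m,d\ge1$.

### A. Related Work

*1) Recovery and banks of models.* Ho, Le, Doyle and Yue [3] bound the number of control mistakes by tracking consistent models. Their competitive selection rules use convex sets of consistent parameters, and hidden modes destroy this convexity. Al-Sunni et al. [4] enforce a certificate for all plausible members of a model bank. Their guarantee assumes that the filter is feasible and that a conservative model is retained. Chekan, Etesami and Langbort [5] learn under switching that is revealed online. Block, Simchowitz and Tedrake [6] predict piecewise affine systems under a random smoothing assumption.

*2) Amplification of model errors.* For a single linear function observed with error $\sigma$, Du et al. [7] and Lattimore, Szepesvári and Weisz [8] show that polynomially many queries achieve an accuracy of about $\sqrt d\,\sigma$, and in general no better. These are the closest quantitative results. We show that hidden modes change the factor $\sqrt d$ to one with exponents $(2,1)$ in $(m,d)$. I am not aware of an earlier determination of either exponent in this setting.

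*3) Unknown constraints.* Bei, Chen and Zhang [9] study linear programs in which a trial returns the index of a violated constraint but not its value. They prove an exponential query lower bound. Our feedback is the opposite: an approximate value without an index.

### B. System Model

The plant is

$$x_{n+1}-x_n=f_{j_n}(x_n)+g_{j_n}(x_n)u_n+p_n,\qquad u_n\in\mathcal U,\quad j_n\in[m].$$

The state is observed, while the mode $j_n$ and the remainder $p_n$ are not. The safe set is $\{x:B(x)\ge0\}$. For $0<\eta\le1$, define the *slack*

$$y_n:=B(x_{n+1})-(1-\eta)B(x_n).$$

The discrete-time barrier certificate of [1], [10] is $y_n\ge0$. A step is a *violation* if $y_n<0$, and is *deficient* if $y_n<\rho/4$.

**Assumption II.1.** The controller knows $B,\eta,\mathcal U,m$, the constants $D,\rho>0$ and $\sigma\ge0$, a real function $c(x)$, and a feature map $k(x,u)$ into a real Hilbert space $\mathcal H$. Write $\ell_h(x,u):=c(x)+\langle h,k(x,u)\rangle$.

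1. *Features:* $k$ is affine in $u$, and $\|k(x,u)\|\le1$.
2. *Model error:* there are unknown $h_1,\dots,h_m$ of norm at most $D$ such that $|y_n-\ell_{h_{j_n}}(x_n,u_n)|\le\sigma$ for all $n$.
3. *Common safe input:* for each $n$, there is an unknown $v_n\in\mathcal U$ with $\ell_{h_j}(x_n,v_n)\ge\rho$ for all $j\in[m]$.

*Remark II.1 (On Assumption II.1).* For affine $B$, take $c=\eta B$ and let $\mathcal H$ be the control-affine part of the kernel space in [1, Section IV-B], with bounded kernels. Then $\sigma$ bounds the effect of $p_n$ on $B$. For smooth $B$, the gradient enters the features and the second-order remainder enters $\sigma$.

## III. Safe Learning Framework

A sample cannot be assigned to a mode with certainty, so the controller follows all assignments and lets them vote. Weighted voting with splitting is a standard device in online learning [11], [12]. The new issue is whether an input exists at which every possible failure is informative.

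### A. Banks of Models

A *bank* is a tuple $H=(\hat h_1,\dots,\hat h_m)\in\mathcal H^m$. Fix a step size $\lambda>0$, a tolerance $\varepsilon>0$ and a fraction $\delta\in(0,1]$. At time $n$:

- $H$ is *viable* if some $v\in\mathcal U$ satisfies $\ell_{\hat h_j}(x_n,v)\ge\rho/2$ for all $j$.
- $H$ *matches* $(u,y)$ if $|\ell_{\hat h_j}(x_n,u)-y|\le\varepsilon$ for some $j$.
- The *children of $H$ at $u$* are the $2m$ banks obtained by adding $\pm\lambda k(x_n,u)$ to one entry.

The controller keeps a finite multiset of banks, called the pool. Initially it contains only the zero bank, at depth $0$. A child is one level deeper than its parent. A bank at depth $i$ has weight $M^{-i}$, where $M:=2m(d+1)$. Banks deeper than $L:=\lfloor mD^2/\lambda^2\rfloor$ are dropped.

### B. Certified Inputs

Let $z_0,\dots,z_d$ be the vertices of a simplex of maximal volume in $\mathcal U$.

**Algorithm 1.** At each time $n$:

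1. While the pool contains a bank that is not viable, replace it by its $M$ children at $z_0,\dots,z_d$.
2. Let $\mathcal S_n$ be the set of $u\in\mathcal U$ such that, for every $y<\rho/4$, the banks matching $(u,y)$ carry at most a fraction $1-\delta$ of the weight. Apply any $u_n\in\mathcal S_n$.
3. If $y_n<\rho/4$, replace each bank that does not match $(u_n,y_n)$ by its children at $u_n$.

The choice within $\mathcal S_n$ is free and may be left to a reinforcement learning policy.

**Proposition III.1.** Under Assumption II.1, let $\lambda\le\rho/(4d)$ and $\varepsilon\ge\sigma+\lambda$. Then the pool never becomes empty. If the sets $\mathcal S_n$ are nonempty, the number of deficient steps is at most

$$\frac{2mD^2}{\delta\lambda^2}\ln M .$$

*Proof.* See Appendix A.

## IV. Analysis of the Required Margin

### A. Safety Recovery under Arbitrary Switching

The following lemma supplies the inputs. At a fixed state, a bank is simply a list of $m$ affine functions on $\mathcal U$. We state the lemma for $s$ inputs because Section IV-C needs that version.

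**Lemma IV.1.** Let $s\ge1$ be an integer, $\varepsilon>0$ and $\theta\in\mathbb R$. Consider finitely many weighted banks of total weight one. Suppose that each bank $H$ has a point $v_H\in\mathcal U$ at which all its functions are at least $\theta+40\,m^{2/s}d\,\varepsilon$.

Then there are $u^1,\dots,u^s\in\mathcal U$ with the following property. For every $y\in\mathbb R^s$ with $\min_i y^i<\theta$, the banks containing a function $\ell$ with $\max_i|\ell(u^i)-y^i|\le\varepsilon$ have weight at most $1-1/(4m)$.

*Proof.* See Appendix B.

**Theorem IV.1.** Under Assumption II.1, suppose that $\rho\ge320\,m^2d\,\sigma$. Set

$$\lambda=\frac{\rho}{320\,m^2d},\qquad\varepsilon=2\lambda,\qquad\delta=\frac1{4m}.$$

Then every $\mathcal S_n$ is nonempty. For every mode sequence, Algorithm 1 has at most

$$N=8m^2(D/\lambda)^2\ln\bigl(2m(d+1)\bigr)$$

deficient steps. If $\dim\mathcal H=r<\infty$, a variant achieves $N=4m^2r\ln(1+2D/\lambda)$.

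In either case, let $E:=\max\{-B(x_0),0\}+2DN$. Then $B(x_n)\ge-E$ for all $n$, and at most $N+4E/\rho$ of the states $x_1,x_2,\dots$ are unsafe.

*Proof.* See Appendix C.

*Remark IV.1 (On Theorem IV.1).* The first bound does not depend on the dimension of $\mathcal H$. The pool can be exponentially large, so the theorem bounds violations and not running time.

### B. Optimality of the Exponents

A *test plant* has a scalar state, $B(x)=x$, $x_0=0$, $\mathcal U=[0,1]^d$, and

$$x_{n+1}=(1-\eta)x_n+\ell_{j_n}(u_n)+p_n,\qquad|p_n|\le\sigma .$$

Here $\ell_1,\dots,\ell_m$ are affine and are all at least $\rho$ at some common input. Such a plant satisfies Assumption II.1 with $c=0$ and $k(u)=(1,u)/\sqrt{d+1}$, provided $D$ bounds the corresponding parameters.

**Theorem IV.2.** Let $\sigma>0$, $A:=\rho/\sigma\ge1$ and $D=64A(d+1)\rho$. Let $t\ge1$ be an integer such that either

- (a) $d\ge t$ and $m\ge2t\bigl\lceil\sqrt{8A\ln 4A}\,\bigr\rceil$, or
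- (b) $w:=\lfloor d/t\rfloor\ge8$ and $m\ge1+t\lceil8A/w\rceil$.

Then, for every deterministic controller, there are a test plant, a mode sequence and remainders for which $y_n\le-\rho$ in each of the first $2^t-1$ steps. Hence

$$B(x_n)\le-\rho\sum_{i<n}(1-\eta)^i,\qquad 1\le n\le2^t-1 .$$

If the mode and remainder may depend on the current input, then for every randomized controller some test plant gives $y_n\le-\rho$ in each of the first $2^{t-1}$ steps with probability at least $1/2$.

*Proof.* See Appendix D.

Call $(a,b)\in[0,\infty)^2$ *sufficient* if there are a constant $C$ and a polynomial $Q$ with the following property. Whenever the known data satisfy $\rho\ge Cm^ad^b\sigma$, some deterministic controller has at most $Q(m,d,D/\rho)$ violations under Assumption II.1.

**Corollary IV.1.** The pair $(a,b)$ is sufficient if and only if $a\ge2$ and $b\ge1$.

*Proof.* See Appendix E.

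*Remark IV.2 (On Corollary IV.1).* For $d=\lceil\ln^2m\rceil$ and large $m$, the critical ratio $\rho/\sigma$ lies between $m^2/\ln^6m$ and $320\,m^2d$. Indeed, case (a) with $t=d$ applies at the former value. The corollary does not claim that $m^2d$ is the exact order when both parameters are large. In that regime, our lower bounds give about $m(m+d)$, up to logarithmic factors.

### C. Revealed Modes and Dwell Time

We next consider two additional assumptions that reduce the margin.

**Theorem IV.3.** Under Assumption II.1, suppose that $j_n$ is revealed after step $n$ and that $\rho\ge20\sqrt d\,\sigma$. Then a deterministic controller has a number of deficient steps that is polynomial in $m$, $d$ and $D/\rho$.

*Proof.* See Appendix F.

This is the same factor as for a single function in [8].

A mode sequence has *dwell time* $\tau$ if each maximal run of one mode lasts at least $\tau$ steps. The switching times remain unknown.

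**Theorem IV.4.** Consider mode sequences with dwell time $\tau\ge1$.

1. Suppose that Assumption II.1 holds with $c$ and $k$ independent of $x$. Let $s=\lceil\tau/2\rceil$ and $\lambda=\rho/(648\,m^{2/s}d)$. If $\sigma\le\lambda$, a deterministic controller has at most $2\tau\bigl[1+4m^2(d+1)\ln(1+2D/\lambda)\bigr]$ deficient steps.
2. Let $\sigma>0$, $A=\rho/\sigma\ge1$ and $D=7(d+1)^2\rho$. Suppose that $d\ge t\tau$ and $m\ge t(29\tau^2A)^{\tau+1}$ for an integer $t\ge1$. Then every deterministic controller can be forced, on some test plant, to have $y_n\le-\rho$ in each of the first $\tau(2^t-1)$ steps.

Consequently, for state-independent slack and fixed $\tau$, the infimum of the sufficient exponents $a$ lies in $[1/(\tau+1),\,4/\tau]$.

*Proof.* See Appendix G.

*Remark IV.3 (On Theorem IV.4).* If $\tau\ge4\log_2m$, then $m^{2/s}\le2$, so a margin of order $d\sigma$ suffices.

## V. Conclusion

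Safety recovery extends to arbitrarily switching hidden modes when the true modes share a safe input. For deterministic controllers, a polynomial bound on violations costs a margin whose optimal exponents are two in the number of modes and one in the number of inputs. The exact joint order between $m(m+d)$ and $m^2d$ remains open, as do the constant in the dwell-time exponent and the existence of a computationally efficient controller.

## Appendix A: Proof of Proposition III.1

Step 1 terminates because the depth is bounded. Call a bank at depth $i$ *good* if

$$\sum_{j=1}^m\|\hat h_j-h_j\|^2\le mD^2-i\lambda^2 .$$

The initial bank is good, and every good bank has depth at most $L$.

Suppose that a good bank satisfies

$$|\langle h_j-\hat h_j,k(x_n,u)\rangle|\ge\lambda\quad\text{for some }j. \tag{A.1}$$

Adding $\pm\lambda k(x_n,u)$ to $\hat h_j$, with the sign of this inner product, lowers $\|\hat h_j-h_j\|^2$ by at least $2\lambda^2-\lambda^2$. So the bank has a good child at $u$. This is the monotone approximation argument used in [1]. We check that (A.1) holds whenever a good bank is replaced.

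In Step 1, the bank is not viable, so some $j$ satisfies $\langle h_j-\hat h_j,k(x_n,v_n)\rangle>\rho/2$. By maximality of the simplex and Cramer's rule, $v_n$ is an affine combination of $z_0,\dots,z_d$ with coefficients in $[-1,1]$ (cf. [13]). Since $k$ is affine in $u$ and $\rho/(2d+2)\ge\lambda$, (A.1) holds at some $z_i$.

In Step 3, we have $|\ell_{\hat h_{j_n}}(x_n,u_n)-y_n|>\sigma+\lambda$. Thus (A.1) holds at $u_n$ with $j=j_n$.

The pool therefore always contains a good bank, and its total weight is at least $M^{-L}$. Step 1 does not increase the weight. After a deficient step, Step 3 replaces at least a fraction $\delta$ of the weight and multiplies that part by at most $2m/M\le1/2$. After $N$ deficient steps,

$$M^{-L}\le(1-\delta/2)^N,$$

which gives $N\le(2/\delta)L\ln M$. ∎

## Appendix B: Proof of Lemma IV.1

We use a standard fact about convex bodies.

**Lemma B.1.** Let $P\subset\mathbb R^d$ be nonempty, compact and convex. Let $\mu$ be the uniform probability measure on $P$ within its affine hull. If $g$ is affine and $\mu\{|g|\le\alpha\}\ge\beta>0$, then $\max_P|g|\le\alpha+2\alpha d/\beta$.

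*Proof.* This is clear if $g$ is constant on $P$. Otherwise, let $R$ be the length of the interval $g(P)$ and let $\psi$ be the density of $g$ under $\mu$. Join the section $P\cap\{g=z\}$ to a minimizer and to a maximizer of $g$. The two resulting cones lie in $P$ and have total measure $\psi(z)R/\dim P$. Hence $\psi\le d/R$, and so $\beta\le2\alpha d/R$. Finally, $\max_P|g|\le\alpha+R$. ∎

*Proof of Lemma IV.1.* Put $\delta=1/(4m)$ and $\Delta=18\,m^{2/s}d\,\varepsilon$, and suppose that the conclusion fails. We will shrink the input set $m$ times, each time disposing of one function in most banks.

Say that two functions *agree* on a tuple $\mathbf u=(u^1,\dots,u^s)$ if they differ by at most $2\varepsilon$ at every $u^i$. For each function $\ell$ in any bank, let $T_\ell$ be the Borel set of tuples such that

- $\min_i\ell(u^i)<\theta+\varepsilon$, and
- the banks containing a function that agrees with $\ell$ on $\mathbf u$ have weight greater than $1-\delta$.

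By our supposition, every tuple has a vector $y$ with $\min_iy^i<\theta$ that is approximated within $\varepsilon$ by banks of weight greater than $1-\delta$. The approximating functions agree with one another. Therefore, for every $\mathbf u\in\mathcal U^s$,

$$\text{weight}\Bigl\{H:\mathbf u\in\textstyle\bigcup_{\ell\in H}T_\ell\Bigr\}>1-\delta. \tag{B.1}$$

Call a function *active* on a set $P$ if it takes a value below $\theta+3\varepsilon$ there.

**Claim.** For every nonempty compact convex $P\subset\mathcal U$, there is an affine $\ell$ such that all banks, except for weight at most $2\delta$, contain a function $\ell'$ that is active on $P$ and satisfies $\max_P|\ell'-\ell|\le\Delta$.

To prove this, let $\mu$ be uniform on $P$ and integrate (B.1) against $\mu^{\otimes s}$. For some bank, the union of its sets $T_\ell$ has measure at least $1/2$. Hence one of its functions $\ell$ satisfies $\mu^{\otimes s}(T_\ell)\ge1/(2m)$.

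At each tuple in $T_\ell$, the banks with no function agreeing with $\ell$ have weight less than $\delta$. By Markov's inequality, all banks except for weight at most $2\delta$ have an agreeing function on at least half of $T_\ell$, in measure. Each such bank contains a single function $\ell'$ that agrees with $\ell$ on a subset of $T_\ell\cap P^s$ of measure at least $1/(4m^2)$.

This $\ell'$ is active on $P$, by the first condition in the definition of $T_\ell$. Moreover,

$$\mu\{|\ell'-\ell|\le2\varepsilon\}^s\ge\frac1{4m^2}.$$

Lemma B.1 gives $\max_P|\ell'-\ell|\le2\varepsilon+4\varepsilon d(4m^2)^{1/s}\le\Delta$. This proves the claim.

We now construct nested compact convex sets $P_0\supset\dots\supset P_m$ and families of banks $\mathcal F_0\supset\dots\supset\mathcal F_m$ with these properties:

- $\mathcal F_i$ has weight at least $1-2i\delta$;
- every $H\in\mathcal F_i$ has $v_H\in P_i$;
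- every $H\in\mathcal F_i$ has at most $m-i$ functions active on $P_i$.

Start with $P_0=\mathcal U$ and all banks. Given $P_i$, which is nonempty by the first two properties, take $\ell$ from the claim. Remove the exceptional banks from $\mathcal F_i$ to obtain $\mathcal F_{i+1}$, and set

$$P_{i+1}:=P_i\cap\{\ell\ge\theta+3\varepsilon+\Delta\}.$$

Let $H\in\mathcal F_{i+1}$, with $\ell'$ as in the claim. Then

$$\ell(v_H)\ge\ell'(v_H)-\Delta\ge\theta+40\,m^{2/s}d\,\varepsilon-\Delta\ge\theta+3\varepsilon+\Delta,$$

so $v_H\in P_{i+1}$. On $P_{i+1}$ we have $\ell'\ge\ell-\Delta\ge\theta+3\varepsilon$. Thus $\ell'$ was active on $P_i$ and is inactive on $P_{i+1}$. Inactive functions stay inactive, so the induction continues.

The family $\mathcal F_m$ has weight at least $1/2$, and none of its functions is active on the nonempty set $P_m$. This contradicts (B.1) at any tuple in $P_m^s$. ∎

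## Appendix C: Proof of Theorem IV.1

The parameters satisfy $\sigma\le\lambda\le\rho/(4d)$ and $\rho/4+40m^2d\varepsilon=\rho/2$. After Step 1, the pool is nonempty and all its banks are viable. Lemma IV.1, with normalized weights, $s=1$ and $\theta=\rho/4$, shows that $\mathcal S_n\ne\emptyset$. Proposition III.1 gives the first bound.

If $\dim\mathcal H=r$, take a $\lambda$-net of the ball of radius $D$ with at most $(1+2D/\lambda)^r$ points. Start with all $m$-tuples from the net, equally weighted, and delete banks instead of replacing them. A bank whose entries are within $\lambda$ of the true ones is always viable and always matches, so it is never deleted. Each deficient step deletes at least a fraction $1/(4m)$ of the pool. This gives the second bound.

For the last statements, put $E_n=\max\{-B(x_n),0\}$. Then

$$E_{n+1}\le\max\{E_n-y_n,0\}.$$

Comparing $u_n$ with $v_n$ gives $y_n\ge\rho-2D-\sigma\ge-2D$. Thus $E_n$ increases only at deficient steps, by at most $2D$ each time, and $E_n\le E$. A nondeficient step that ends in an unsafe state lowers $E_n$ by at least $\rho/4$. The total decrease is at most $E$, so there are at most $4E/\rho$ such steps. ∎

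## Appendix D: Proof of Theorem IV.2

Scale so that $\rho=1$ and $\sigma=1/A$. Modes may be repeated to bring their number to $m$.

### A. Reduction to a Common Response

In each case we construct a random test plant and a fixed function $\phi:\mathcal U\to(-\infty,-1]$ such that, for every $u$,

$$\Pr\bigl\{\text{no mode satisfies }|\ell_j(u)-\phi(u)|\le\sigma\bigr\}\le2^{-t}. \tag{D.1}$$

This suffices. Run a deterministic controller against the responses $y_n=\phi(u_n)$. The resulting inputs do not depend on the plant. By a union bound, some plant can produce all of the first $2^t-1$ responses.

For a randomized controller, let each plant respond with $\phi(u)$ whenever it can, and otherwise use its first mode with zero remainder. For each random seed, the first $2^{t-1}$ responses follow $\phi$ with probability at least $1/2$ over the plant. Averaging over the seed gives one plant with the stated property.

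### B. Case (a)

The next lemma produces many crossings from few slopes. It combines a fine grid with a coarse one, as in the baby-step giant-step method.

**Lemma D.1.** Let $q=\lceil\sqrt{8A\ln4A}\,\rceil$. There is a set $\mathcal A\subset[4,44A]$ with $4\in\mathcal A$ and $|\mathcal A|\le2q$ such that every $z\in[\sigma/4,1-\sigma/4]$ admits $\alpha,\beta\in\mathcal A$ with

$$\alpha z\ge2,\qquad\beta(1-z)\ge2,\qquad|\alpha z-\beta(1-z)|\le\sigma .$$

*Proof.* Put $\gamma=\sigma/8$ and $\Lambda=\ln4A$, so that $q=\lceil\sqrt{\Lambda/\gamma}\,\rceil$. Define

$$\mathcal A=\{4e^{i\gamma}:0\le i<q\}\cup\{4e^{lq\gamma}:0\le l\le q\}.$$

Both sets contain $4$, so $|\mathcal A|\le2q$. Since $A\ge1$, we have $\sqrt{\Lambda\gamma}\le\sqrt{(\ln4)/8}<0.42$. It follows that

$$q^2\gamma\le\Lambda+2\sqrt{\Lambda\gamma}+\gamma<\Lambda+1,$$

and $\max\mathcal A\le16eA<44A$.

By symmetry, assume $z\le1/2$. Then $\xi:=\ln((1-z)/z)$ lies in $[0,\Lambda]$. The integer $\lceil\xi/\gamma\rceil$ lies in $[0,q^2]$, so it equals $lq-i$ for some $0\le l\le q$ and $0\le i<q$. With $\alpha=4e^{lq\gamma}$ and $\beta=4e^{i\gamma}$,

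$$1\le\frac{\alpha z}{\beta(1-z)}\le e^\gamma,\qquad 2\le\beta(1-z)\le4e^{0.42}<7 .$$

The difference is at most $7(e^\gamma-1)\le7\gamma/(1-\gamma)\le8\gamma=\sigma$. ∎

Draw $v$ uniformly from $\{0,1\}^t$. The modes are

$$\ell_{i,\alpha}(u)=1-\alpha|u_i-v_i|,\qquad i\in[t],\quad\alpha\in\mathcal A .$$

There are at most $2tq$ of them. They are affine on the cube, and all equal $1$ at $(v,0,\dots,0)$. Their coefficient vectors have norm at most $44\sqrt2A<64A$, so the bound $D$ holds.

We define $\phi(u)$ in two cases.

- *Some $u_i$ with $i\le t$ lies in $[\sigma/4,1-\sigma/4]$.* Take the least such $i$, apply Lemma D.1 to $z=u_i$, and set $\phi(u)=1-\alpha u_i\le-1$. If $v_i=0$, the mode $\ell_{i,\alpha}$ gives this value exactly. If $v_i=1$, the mode $\ell_{i,\beta}$ gives it within $\sigma$. So every plant can produce this response.
- *Each of the first $t$ coordinates is within $\sigma/4$ of $0$ or $1$.* Let $v'\in\{0,1\}^t$ be the nearest vertex, and set $\phi(u)=-3$. If $v_i\ne v_i'$ for some $i$, then $\ell_{i,4}(u)\in[-3,-3+\sigma]$. So only the plant with $v=v'$ can fail to produce this response.

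This proves (D.1).

### C. Case (b)

Choose $t$ disjoint blocks of $w$ coordinates. Independently draw one coordinate $i_l$ uniformly from each block $l\in[t]$. Let $G\subset[0,4/w]$ be a set of $\lceil8A/w\rceil$ points that approximates this interval within $\sigma/4$. The modes are

$$\ell_0(u)=3-\frac2t\sum_{i=1}^du_i,\qquad\ell_{l,\zeta}(u)=-1+4(u_{i_l}-\zeta),\quad l\in[t],\ \zeta\in G .$$

Since $\zeta\le1/2$, all modes are at least $1$ at the indicator vector of $\{i_1,\dots,i_t\}$. Their coefficient vectors have norm at most $\max\{5,\sqrt{9+4d}\}$, so the bound $D$ holds.

Set $\phi=\min\{\ell_0,-1\}$. If $\sum_iu_i\ge2t$, then $\phi(u)=\ell_0(u)$ for every plant.

Otherwise $\phi(u)=-1$, and fewer than $tw/2$ coordinates of $u$ exceed $4/w$. By the arithmetic–geometric mean inequality, the probability that all $u_{i_l}$ exceed $4/w$ is at most $2^{-t}$. If some $u_{i_l}\le4/w$, a mode $\ell_{l,\zeta}$ is within $\sigma$ of $-1$. This proves (D.1). ∎

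## Appendix E: Proof of Corollary IV.1

Theorem IV.1 gives sufficiency. For necessity, we may assume $C\ge1$. Take $A=Cm^ad^b$ and let $t\to\infty$.

If $a<2$, choose $d=t$ and $m=t^K$, with an integer $K$ such that $K(1-a/2)>1+b/2$. Condition (a) of Theorem IV.2 holds for large $t$.

If $b<1$, choose $m=t+1$ and $d=t^K$, with an integer $K$ such that $K(1-b)>a+1$. Then $8A\le t^{K-1}=w$ for large $t$, so condition (b) holds.

In both cases $m$, $d$ and $D/\rho$ are polynomially bounded in $t$, while $2^t-1$ violations are unavoidable. ∎

## Appendix F: Proof of Theorem IV.3

Say now that a bank matches $(u,j,y)$ if $|\ell_{\hat h_j}(x_n,u)-y|\le\varepsilon$. In Algorithm 1, require the condition of Step 2 for every $j$, and use $(u_n,j_n,y_n)$ in Step 3. The proof of Proposition III.1 is unchanged. Take

$$\varepsilon=\frac{\rho}{10\sqrt d},\qquad\lambda=\frac\rho{20d},\qquad q=2(d+2),\qquad\delta=(mq)^{-2}.$$

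It remains to show that $\mathcal S_n\neq\emptyset$. Suppose otherwise. For each bank $H$, let $v_H$ witness its viability. Then some triple $(v_H,j_H,y_H)$ with $y_H<\rho/4$ is matched by more than a fraction $1-\delta$ of the weight.

Draw $mq$ banks independently according to their weights. By a union bound, with positive probability each one matches the triples of all the others. Among them, $q$ have the same label $j$. Denote their $j$th functions by $\ell^i$, their points by $v^i$ and their values by $y^i$.

The $q\times q$ matrix with entries $\ell^i(v^l)-y^l$ has rank at most $d+2$. Its diagonal entries exceed $\rho/4$, and its other entries have magnitude at most $\varepsilon$. Scale its rows to obtain a matrix $Z$ with unit diagonal. The standard inequality $(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\|Z\|_F^2$ (cf. [14]) gives

$$q\le(d+2)\Bigl(1+(2d+3)\frac{0.16}{d}\Bigr)\le1.8\,(d+2).$$

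This contradicts $q=2(d+2)$. ∎

## Appendix G: Proof of Theorem IV.4

*Part 1.* Projecting onto the span of $k(\mathcal U)$, we may assume $\dim\mathcal H\le d+1$. Start with the viable banks from the net in Appendix C. They include a bank $H^*$ whose entries are within $\lambda$ of the true ones.

The controller works in phases. At the start of a phase, apply Lemma IV.1 with equal weights, $\varepsilon=4\lambda$ and $\theta=\rho/4+2\lambda$. This is allowed because $2\lambda+160\,m^{2/s}d\lambda\le\rho/4$. Apply $u^1,\dots,u^s$ periodically. Wait for the first deficient step $n$ that is preceded by at least $\tau-1$ steps of the phase, and then continue for another $\tau-1$ steps.

Let $J=[n-\tau+1,n+\tau-1]$. Keep a bank only if it reproduces all observations on $J$ within $2\lambda$ under some mode sequence whose switches are at least $\tau$ steps apart. This ends the phase. The bank $H^*$ is always kept.

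The true mode equals $j_n$ on an interval $J'\subset J$ of $\tau$ steps containing $n$. Let $\ell$ be the corresponding function of $H^*$. Then $\min_i\ell(u^i)<\theta$.

The mode sequence of any retained bank switches at most once inside $J'$. It is therefore constant on $s$ consecutive steps of $J'$, and these steps use all of $u^1,\dots,u^s$. Thus the bank contains a function within $4\lambda$ of $\ell$ at every $u^i$. Lemma IV.1, applied to $y^i=\ell(u^i)$, shows that at most a fraction $1-1/(4m)$ of the banks is kept.

There are consequently at most $4m^2(d+1)\ln(1+2D/\lambda)$ completed phases. Each phase, including the final unfinished one, contains fewer than $2\tau$ deficient steps.

*Part 2.* Scale so that $\rho=1$, and choose $t$ disjoint blocks of $\tau$ coordinates. Consider the affine functions that depend on one block and whose $\tau+1$ coefficients are multiples of $\sigma/(\tau+1)$ in $[-7\tau,7\tau]$. There are at most $t(29\tau^2A)^{\tau+1}$ such functions, and they satisfy the bound $D$. Draw $v$ uniformly from $\{0,1\}^d$, and let the modes be those functions that are at least $1$ at $v$.

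Fix any $\tau$ inputs. Their projections onto a block lie in a hyperplane $g=0$, where the linear part of $g$ has maximum norm one and the constant term has magnitude at most $\tau$. Flipping a suitable coordinate of $v$ changes $g(v)$ by one. Hence $|g(v)|\ge1/2$ with probability at least $1/2$, independently for the different blocks.

When this happens, one of the functions $-1\pm6g$ equals $-1$ at all $\tau$ inputs and is at least $2$ at $v$. Rounding its coefficients toward zero on the grid changes its values on the cube by at most $\sigma\le1$. The result is a mode within $\sigma$ of $-1$ at all $\tau$ inputs. Such a mode therefore exists with probability at least $1-2^{-t}$.

Run the controller against $y_n\equiv-1$, and divide time into groups of $\tau$ steps. A union bound over the first $2^t-1$ groups gives a plant that produces these responses with one mode per group.

*The exponent.* Part 1 makes $(2/s,1)$ sufficient, and $2/s\le4/\tau$. If $a<1/(\tau+1)$, take $A=Cm^ad^b$ with $C\ge1$, $d=t\tau$ and $m=t^K$. For a sufficiently large integer $K$, Part 2 applies for all large $t$. So $(a,b)$ is not sufficient for any $b$. ∎
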